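# Global Uniqueness and SQP Convergence for Perfusion Identification in Hyperthermia: Conditions that Admit Large Data

Claude

*Autonomous unpublished manuscript*

We study the regularized identification of the perfusion in the bio heat transfer equation from an MR signal that mixes temperature and perfusion. Gänzler, Volkwein and Weiser proved local uniqueness and quadratic SQP convergence for data close to the signal of a reference perfusion, with the lower bound on the perfusion dropped. We keep the bound and give conditions under which closeness is unnecessary.

Suppose that the reference is admissible, the heat sources are nonnegative, the two MR sensitivities are proportional in each tissue, and an explicit heating number is below one. Then, for $L^2$ regularization with any weight $\alpha>0$ and for every data set, there is exactly one stationary point, and it is the global solution. The bound one cannot be raised. The result persists for a single tissue if a gradient penalty with sufficiently small weight $\beta$ is added. For several tissues and $\beta>0$ it fails in general, but the solution is unique for data mismatches up to order $\alpha/\sqrt\beta$. Without the assumptions on sources, sensitivities and heating, we obtain order $\alpha$. In each of these cases, undamped SQP steps along a sufficiently fine homotopy in the data converge to the global solution, eventually quadratically.

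AMS MSC: 65N21, 49K20, 49M15, 92C55

Keywords: Parameter identification, global optimality, maximum principle, SQP methods

## 1 Introduction

In regional hyperthermia a tumor is heated by microwaves. The temperature $u$ depends on the patient's perfusion $w$ through the bio heat transfer equation

$$-\operatorname{div}(\kappa\nabla u)+w(u-u_a)=f\ \text{ in }\Omega,\qquad \gamma\frac{\partial u}{\partial n}+u=g\ \text{ on }\Gamma=\partial\Omega. \tag{1}$$

Here $u_a$ is the constant arterial temperature, and the body $\Omega$ consists of tissues $\Omega_1,\dots,\Omega_{n_\Omega}$. Magnetic resonance (MR) imaging delivers a signal $m\approx a(u-u_{\rm bas})+b(w-w_{\rm bas})$ with known offsets. The sensitivities $a,b\ge0$ vanish where nothing is measured. Gänzler, Volkwein and Weiser [8] identify $w$ by solving

$$\min\ \tfrac12\|a(u-u_{\rm bas})+b(w-w_{\rm bas})-m\|^2+\tfrac12\|w-w_{\rm ref}\|_W^2\quad\text{subject to (1) and } w\ge\underline w. \tag{P}$$

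The norm $\|\cdot\|$ is that of $L^2(\Omega)$, and $\|w\|_W^2=\alpha\|w\|^2+\beta\|\nabla w\|^2$, with the gradient taken tissue by tissue.

Problem (P) is nonconvex. The main result of [8], Theorem 3.1, omits the inequality constraint and assumes that the mismatch

$$r=\|a(u(w_{\rm ref})-u_{\rm bas})+b(w_{\rm ref}-w_{\rm bas})-m\|$$

lies below a threshold whose dependence on $\alpha$ and $\beta$ is not quantified. It yields a locally unique local solution, possibly inadmissible, to which the SQP method converges quadratically from $(u(w_{\rm ref}),w_{\rm ref},0)$.

We treat (P) itself, for any admissible $w_{\rm ref}$, and prove convergence from the same starting point to the unique global solution. Our strongest conclusions require

$$a=cb\ \text{ with } c\ge0 \text{ constant on each tissue},\qquad f\ge0,\qquad g\ge u_a,\qquad \theta<1. \tag{S}$$

The heating number $\theta$ is defined in (5) and does not involve $m$, $w_{\rm ref}$, $\alpha$ or $\beta$. It is below one, for example, if $\max c\cdot\sup f<\underline w^2$ and $\max c\cdot\sup(g-u_a)<\underline w$. Condition (S) allows measurements that cover only part of the body. With $b_0=\operatorname{ess\,inf}b\ge0$, Theorem 3.2 admits the following mismatches.

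| Assumptions | Admissible mismatch |
|---|---|
| (S), $\beta=0$ | every $r$ |
| (S), one tissue, $K\beta(1+\Vert\nabla w_{\rm ref}\Vert)\le\alpha+b_0^2$ | every $r$ |
| (S), $\beta>0$ | $r\le{\rm const}\cdot(\alpha+b_0^2)/\sqrt\beta$ |
| general $a,b,f,g$, and $\beta\ge0$ | $r\le{\rm const}\cdot\alpha$ |

The constants are independent of $m,w_{\rm ref},\alpha,\beta$. In the first two rows, (P) has no stationary point besides its solution. The SQP method is combined with a homotopy whose length is polynomial in $r$ and $1/\alpha$. No homotopy is needed if $r\le{\rm const}\cdot\min\{1,\alpha\}$.

Local convergence of SQP methods with inequality constraints is well understood; see [3] and, under no-gap second-order conditions with strict complementarity, [4]. These results presuppose a second-order condition and a good starting point. Uniqueness for data near the attainable set is studied in [5]. For semilinear control problems, Ahmad Ali, Deckelnick and Hinze [1, 2] show that a stationary point is globally optimal if its adjoint state is small or has a suitable sign. We follow them in expanding the cost exactly about a stationary point, but our adjoint state may be large and change sign. Uniqueness for all data is not typical of nonlinear tracking problems. It fails for suitable targets in [13], and in [6] for suitable pairs of target and unrestricted reference control.

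Three further ingredients have known origins. The convexity in Lemma 2.1 is a form of a classical log-convexity principle for positive operators, cf. [11, 12]. Harrach [9] uses pointwise convexity and monotonicity to obtain global Newton convergence for a discrete inverse Robin problem. Writing a Taylor remainder as an element of the range of the derivative is the range invariance idea discussed by Kaltenbacher [10]. What we add is that, for the mixed signal under (S), the preimage of the remainder is a *feasible direction*, and that its $L^2$ regularization cost is bounded independently of the size of the perfusion.

In §2 we prove that the first-order condition is sufficient for global optimality under our hypotheses. The SQP method and the main theorem follow in §3. Two examples in §4 show the limits of the result, and §5 concludes.

## 2 Optimality conditions

Throughout, $\Omega\subset\mathbf R^d$, $d\le3$, is a bounded Lipschitz domain, partitioned up to a null set into Lipschitz subdomains $\Omega_i$. The coefficient $\kappa>0$ is constant on each $\Omega_i$. We assume that $\gamma,\alpha>0$ and $\beta,\underline w\ge0$ are constants, that $0\le a,b\in L^\infty(\Omega)$, that $f,m,u_{\rm bas},w_{\rm bas}\in L^2(\Omega)$, and that $g\in L^2(\Gamma)$. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product and $\phi_\pm=\max\{\pm\phi,0\}$.

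### 2.1 The optimal control problem

For $\beta>0$, let $W$ be the space of functions that belong to $H^1(\Omega_i)$ on each tissue. For $\beta=0$, let $W=L^2(\Omega)$ and omit all terms containing $\beta$. We set $W_{\rm ad}=\{w\in W:w\ge\underline w\}$ and assume $w_{\rm ref}\in W_{\rm ad}$.

Let $V=H^1(\Omega)$. For $w\in L^2(\Omega)$ with $w\ge\underline w$, define $A_w:V\to V'$ by

$$\langle A_w\phi,\psi\rangle=\int_\Omega(\kappa\nabla\phi\cdot\nabla\psi+w\phi\psi)+\frac1\gamma\int_\Gamma\kappa\phi\psi .$$

We equip $V$ with the equivalent norm $\|\phi\|_V^2=\langle A_{\underline w}\phi,\phi\rangle$. The embedding $V\subset L^4(\Omega)$ and the Lax–Milgram lemma give a symmetric inverse $G_w=A_w^{-1}$ and the bounds

$$\|h\phi\|_{V'}\le C\|h\|\,\|\phi\|_V,\qquad \|G_w\xi\|_V\le\|\xi\|_{V'}. \tag{2}$$

We also have the maximum principle

$$0\le G_w\xi\le G_{\underline w}\xi\qquad\text{for }0\le\xi\in V'. \tag{3}$$

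The first inequality follows by testing with the negative part. The second follows from the first, since $A_w(G_{\underline w}\xi-G_w\xi)=(w-\underline w)G_{\underline w}\xi\geq0$.

Define the nonnegative functionals

$$\ell_1(\phi)=\int_\Omega f_+\phi+\frac1\gamma\int_\Gamma\kappa(g-u_a)_+\phi,\qquad \ell_2(\phi)=\int_\Omega f_-\phi+\frac1\gamma\int_\Gamma\kappa(g-u_a)_-\phi ,$$

and let $\ell=\ell_1-\ell_2$. For $v=u-u_a$, equation (1) reads $A_wv=\ell$. With

$$\Phi(w)=aG_w\ell+bw,\qquad y=m+a(u_{\rm bas}-u_a)+bw_{\rm bas},$$

we have $r=\|\Phi(w_{\rm ref})-y\|$. Problem (P) is the case $t=1$ of the family

$$\min_{w\in W_{\rm ad}}J_t(w)=\tfrac12\|\Phi(w)-y_t\|^2+\tfrac12\|w-w_{\rm ref}\|_W^2,\qquad y_t=(1-t)\Phi(w_{\rm ref})+ty,\quad t\in[0,1]. \tag{4}$$

Each of these problems has a solution. Indeed, along a subsequence of a minimizing sequence, $w$ converges weakly in $W$, and $G_w\ell$ converges weakly in $V$ and strongly in $L^4(\Omega)$. Hence the state equation passes to the limit, and weak lower semicontinuity applies.

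Since $w\mapsto A_w$ is affine and continuous on $L^2(\Omega)$, the map $\Phi$ is smooth near $W_{\rm ad}$, with $\Phi'(w)k=bk-aG_w(k\,G_w\ell)$. We call $w\in W_{\rm ad}$ *stationary* for $J_t$ if $J_t'(w)(\tilde w-w)\ge0$ for all $\tilde w\in W_{\rm ad}$. Every solution of (4) is stationary and satisfies $2J_t(w)\le 2J_t(w_{\rm ref})\le r^2$.

We now fix any function $c\ge0$ that is constant on each tissue. We do not assume (S), and the choice $c=0$ is always allowed. Put $\bar c=\max c$, $\nu=\|G_{\underline w}\ell_1\|_\infty$ and $T=\|G_{\underline w}1\|_\infty$. The *heating number* is

$$\theta=\min\{\theta_1,\theta_2\},\qquad \theta_1=\bar c\,\max\Big\{\frac{\|f_+\|_\infty}{\underline w^2},\frac{\|(g-u_a)_+\|_\infty}{\underline w}\Big\},\qquad\theta_2=3\bar c\,\nu T. \tag{5}$$

For $c=0$ we set $\theta=0$. Otherwise $\theta_j=\infty$ whenever its formula contains an infinite norm or a zero denominator. The number $\theta_2$ accounts for heat conduction and remains useful for $\underline w=0$. The deviation from the first three conditions in (S) is measured by

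$$D=\|a-cb\|_\infty+\|\ell_2\|_{V'}.$$

In §§2–3 we assume $\theta<1$. The constants $C,K,K_1,K_2$ depend only on $\Omega,\kappa,\gamma,\underline w$ and on upper bounds for $\|a\|_\infty$, $\|b\|_\infty$, $\bar c$, $\|\ell_j\|_{V'}$ and $(1-\theta)^{-1}$. **They do not depend on $m,w_{\rm ref},\alpha,\beta$.** The value of $C$ may change from line to line.

### 2.2 Two consequences of the maximum principle

We treat finite differences and second derivatives together. Let $w,\tilde w,h\in L^2(\Omega)$ with $w,\tilde w\ge\underline w$, and suppose that one of the following holds:

- *secant case:* $h=\tilde w-w$;
- *tangent case:* $\tilde w=w$, and $h$ is arbitrary.

For $j=1,2$ set

$$v_j=G_w\ell_j,\qquad\tilde v_j=G_{\tilde w}\ell_j,\qquad s_j=G_{\tilde w}(v_jh),\qquad e_j=G_w(hs_j).$$

In the secant case, subtracting the state equations gives

$$s_j=v_j-\tilde v_j,\qquad \tilde v_j=v_j-G_w(v_jh)+e_j. \tag{6}$$

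In the tangent case, $2e_j$ is the second derivative of $w\mapsto G_w\ell_j$ in the direction $h$. In both cases,

$$A_ws_j=\tilde v_jh,\qquad\|s_j\|_V\le C\|\ell_j\|_{V'}\|h\|,\qquad\|A_we_j\|_{V'}\le C\|\ell_j\|_{V'}\|h\|^2. \tag{7}$$

**LEMMA 2.1** *In both cases, $e_1\ge0$ and $e_2\ge0$.*

*Proof* We drop the index $j$ and begin with the secant case. By continuity, we may assume that $w$, $\tilde w$ and the volume and boundary densities of $\ell$ lie between positive constants. By comparison with constants, so do $v$ and $\tilde v$.

Put $\tau=\tilde v/v$ and $z=v\log\tau$, and let $0\le\phi\in V\cap L^\infty(\Omega)$. Test the equation for $v$ with $(\log\tau-1)\phi$ and the equation for $\tilde v$ with $\phi/\tau$. Adding the results and using $\nabla\tilde v=\tau\nabla v+v\nabla\tau$, we find

$$\langle A_wz,\phi\rangle+(vh,\phi)=\ell\big((\log\tau-1+\tau^{-1})\phi\big)+\int_\Omega\kappa v|\nabla\log\tau|^2\phi\ \ge0 .$$

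Thus $z\ge-G_w(vh)$ by (3). Since $z\le v(\tau-1)=\tilde v-v$, equation (6) gives $e\ge0$.

In the tangent case, we may assume by continuity that $h$ is bounded and $\operatorname{ess\,inf}w>\underline w$. Apply the secant case to $w$ and $w+\varepsilon h$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. $\square$

The next lemma is the central estimate. The right-hand side of (8) does not grow with $w$.

**LEMMA 2.2** *In both cases, the equation $(A_w-cv_1)\chi=hs_1$ has a unique solution $\chi\in V$. We have $\chi\ge0$, $\|A_w\chi\|_{V'}\le C\|h\|^2$, $\|cs_1\|\le\theta\|h\|$, and*

$$\bar c\,(w-\underline w,\chi)\le\frac\theta2\|h\|^2. \tag{8}$$

*Proof* For $c=0$ we have $\chi=e_1$, and the claims follow from (7) and Lemma 2.1. So let $c\neq0$. If $\theta=\theta_1$, then

$$\bar c\,\ell_1\le\theta\underline w\,A_{\underline w}1\qquad\text{and}\qquad\underline w\le A_{\underline w}1\quad\text{in }V', \tag{9}$$

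so that $\bar c\nu\le\theta\underline w$ and $T\le1/\underline w$. Hence, whichever number attains the minimum in (5), $\nu$ and $T$ are finite and $\bar c\nu T\le\theta$. Also $0\le v_1,\tilde v_1\le\nu$ by (3).

(i) *A Schur inequality.* Let $G$ be any of $G_w,G_{\tilde w},G_{\underline w}$, and let $0\le p_1,p_2\in L^\infty(\Omega)$. Then

$$2\big(p_1|k|,G(p_2|k|)\big)\le\int_\Omega k^2\,(p_1Gp_2+p_2Gp_1)\qquad\text{for }k\in L^2(\Omega). \tag{10}$$

For a simple function $k=\sum k_i1_{E_i}$ on a partition of $\Omega$, this follows from $2|k_ik_j|\le k_i^2+k_j^2$, from $(p_11_{E_i},G(p_21_{E_j}))\ge0$, and from symmetry. The general case follows by density.

Taking $p_1=p_2=1$ gives $(k,Gk)\le T\|k\|^2$. Consequently

$$\|Gk\|\le T\|k\|,\qquad \|Gk\|_V\le\sqrt T\|k\|,\qquad \|\phi\|\le\sqrt T\|\phi\|_V\quad(\phi\in V).$$

In particular, $\|cs_1\|\le\bar c\nu T\|h\|\le\theta\|h\|$.

(ii) *Positivity.* The operator $B\phi=G_w(cv_1\phi)$ preserves order and has norm at most $\bar c\nu T<1$ on $V$ and on $L^\infty(\Omega)$. Therefore

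$$P=(A_w-cv_1)^{-1}=\sum_{i\ge0}B^iG_w$$

exists, is symmetric and preserves order. Lemma 2.1 gives $\chi=\sum B^ie_1\ge0$, and (7) gives $\|\chi\|_V\le C\|h\|^2$. The bound for $A_w\chi=hs_1+cv_1\chi$ now follows from (2).

With $\Lambda=P(w-\underline w)\ge0$, symmetry yields

$$(w-\underline w,\chi)=(\Lambda,hs_1)\le\big(\Lambda|h|,G_{\tilde w}(v_1|h|)\big). \tag{11}$$

To bound $\Lambda$ we use the function

$$\zeta=G_wA_{\underline w}1=1-G_w(w-\underline w),$$

which satisfies $0\le\zeta\le1$ by (3).

(iii) *The case $\theta=\theta_2$.* Here $B$ has norm at most $1/3$ on $L^\infty(\Omega)$, so $\Lambda=\sum B^i(1-\zeta)\le3/2$. By (11), the left-hand side of (8) is at most $\frac32\bar c\nu T\|h\|^2=\frac\theta2\|h\|^2$.

(iv) *The case $\theta=\theta_1$.* By (9), $\bar cv_1\le\theta\underline w\zeta$. Since $\zeta(2-\zeta)\le1$,

$$(A_w-cv_1)\Big(1-\frac\zeta2\Big)=w-\underline w+\frac12A_{\underline w}1-cv_1\Big(1-\frac\zeta2\Big)\ge w-\underline w+\frac{\underline w}2\big(1-\theta\zeta(2-\zeta)\big)\ge w-\underline w .$$

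Hence $\Lambda\le1-\zeta/2$. We apply (10) with $G=G_{\tilde w}$, $p_1=1-\zeta/2$ and $p_2=\zeta$. For these weights,

$$p_1Gp_2+p_2Gp_1=(1-\zeta)G\zeta+\zeta G1\le G1\le1/\underline w .$$

Together with (11), this gives

$$\bar c\,(w-\underline w,\chi)\le\theta\underline w\,\big(p_1|h|,G(p_2|h|)\big)\le\frac\theta2\|h\|^2.\qquad\square$$

### 2.3 Sufficiency of the first-order condition

Let $R\in[r,\infty]$. With the convention $0\cdot\infty=0$, define

$$R_1=\begin{cases}\min\{R,\,1+\|y_-\|\}&\text{if }a\le cb,\\ R&\text{otherwise,}\end{cases}\qquad R_2=\begin{cases}\min\{\bar c\sqrt\beta R,\ \beta(1+\|\nabla w_{\rm ref}\|)\}&\text{if }n_\Omega=1,\\ \bar c\sqrt\beta R&\text{otherwise.}\end{cases}$$

In particular, $R_2=0$ for $\beta=0$. All cases listed in the introduction are instances of the hypothesis

$$\theta<1\qquad\text{and}\qquad K(DR_1+R_2)\le\alpha+(b_0-KD)_+^2. \tag{H}$$

**THEOREM 2.3** *There is a constant $K$ such that (H) implies the following, with $\mu=(1-\theta)/2$. If $t\in[0,1]$ and $w$ is stationary for $J_t$ with $2J_t(w)\le R^2$, then*

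$$J_t(\tilde w)-J_t(w)\ge\frac\mu2\big(\|\Phi(\tilde w)-\Phi(w)\|^2+\|\tilde w-w\|_W^2\big)\quad\text{for all }\tilde w\in W_{\rm ad}, \tag{12}$$

$$J_t''(w)[h,h]\ge\mu\big(\|\Phi'(w)h\|^2+\|h\|_W^2\big)\quad\text{for all }h\in W. \tag{13}$$

*Proof* We use the notation of §2.2, with $h\in W$, and put

$$\rho=\Phi(w)-y_t,\qquad q=bh-a(s_1-s_2),\qquad Q=\|q\|^2+\|h\|_W^2+2(\rho,a(e_1-e_2)).$$

In the secant case, (6) gives $q=\Phi(\tilde w)-\Phi(w)=\Phi'(w)h+a(e_1-e_2)$. Therefore

$$J_t(\tilde w)-J_t(w)=J_t'(w)h+Q/2\ge Q/2.$$

In the tangent case, $q=\Phi'(w)h$ and $J_t''(w)[h,h]=Q$. It thus suffices to prove $Q\ge\mu(\|q\|^2+\|h\|_W^2)$ in both cases. Note that $\|\rho\|\le R$ and $\|w-w_{\rm ref}\|_W\le R$.

(i) *A feasible direction.* From $\chi=e_1+G_w(cv_1\chi)$ we get

$$\Phi'(w)(c\chi)=bc\chi-a(\chi-e_1)+aG_w(cv_2\chi).$$

This can be written as

$$a(e_1-e_2)=\Phi'(w)(c\chi)+E,\qquad E=(a-cb)\chi-a\chi_2,\qquad\chi_2=e_2+G_w(cv_2\chi). \tag{14}$$

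Since $c$ is constant on each tissue and $\chi\ge0$, we have $w+c\chi\in W_{\rm ad}$. Stationarity gives $J_t'(w)(c\chi)\ge0$, and hence

$$(\rho,a(e_1-e_2))\ge(\rho,E)-\langle w-w_{\rm ref},c\chi\rangle_W. \tag{15}$$

(ii) *The defect.* By (2), (7) and the two lemmas, $\chi_2\ge0$ and $\|A_w\chi_2\|_{V'}\le C\|\ell_2\|_{V'}\|h\|^2$. Thus $\|E\|\le CD\|h\|^2$ and $(\rho,E)\ge-CDR\|h\|^2$.

Suppose in addition that $a\le cb$. Then $E\le0$, so we only need an upper bound for $\rho$. We have

$$\rho\le b(w-\underline w)+\rho_0,\qquad\rho_0=av_1+b\underline w+(y_t)_- .$$

Here $\|\rho_0\|\le C(1+\|y_-\|)$, because $\Phi(w_{\rm ref})\ge-aG_{w_{\rm ref}}\ell_2$. Moreover, every $\phi\in V$ satisfies

$$(w-\underline w,\phi)=\langle A_w\phi,1\rangle-\langle A_{\underline w}\phi,1\rangle\le C\|A_w\phi\|_{V'}.$$

Applying this to $\chi$ and $\chi_2$ gives $(w-\underline w,|E|)\le CD\|h\|^2$. In all cases, therefore,

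$$(\rho,E)\ge-CDR_1\|h\|^2. \tag{16}$$

(iii) *The $L^2$ part of the regularization.* Since $w_{\rm ref}\ge\underline w$, estimate (8) gives

$$\alpha(w-w_{\rm ref},c\chi)\le\alpha\bar c\,(w-\underline w,\chi)\le\frac{\alpha\theta}2\|h\|^2. \tag{17}$$

(iv) *The gradient part.* Let $I=\beta\int_\Omega c\,\nabla(w-w_{\rm ref})\cdot\nabla\chi$. The Cauchy–Schwarz inequality gives $I\le C\bar c\sqrt\beta R\|h\|^2$.

Now suppose that $n_\Omega=1$ and $\beta,c>0$. Then $\kappa$ and $c$ are constants, and $p=w-\underline w\ge0$ belongs to $V$. Test the equation for $\chi$ with $p$ and discard the nonnegative terms of order zero on its left-hand side. This gives

$$\kappa\int_\Omega\nabla p\cdot\nabla\chi\le(p,hs_1)+c\nu\,(p,\chi).$$

Testing $A_ws_1=\tilde v_1h$ with $h$ gives

$$(p,hs_1)=(\tilde v_1h,h)-\langle A_{\underline w}s_1,h\rangle\le\nu\|h\|^2+C\|h\|\,\|h\|_V .$$

Using (8) and $c\nu\le1/T$, we obtain

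$$I\le C\beta\|h\|\,(\|h\|+\|\nabla h\|)+C\beta\|\nabla w_{\rm ref}\|\,\|h\|^2.$$

By Young's inequality, we have in all cases

$$I\le\frac\beta4\|\nabla h\|^2+CR_2\|h\|^2. \tag{18}$$

(v) *Conclusion.* Estimates (15)–(18) give

$$Q\ge\|q\|^2+(1-\theta)\alpha\|h\|^2+\frac\beta2\|\nabla h\|^2-C(DR_1+R_2)\|h\|^2 .$$

From $q=b(h-cs_1)-(a-cb)s_1+as_2$ we also get $\|q\|\ge((1-\theta)b_0-CD)\|h\|$. Fix one $C$ for both inequalities and put $K=2C/(1-\theta)^2$. Then $\|q\|\ge(1-\theta)(b_0-KD)_+\|h\|$, and (H) implies

$$C(DR_1+R_2)\|h\|^2\le\tfrac12(1-\theta)\alpha\|h\|^2+\tfrac12\|q\|^2 .$$

Hence $Q\ge\mu(\|q\|^2+\|h\|_W^2)$. $\square$

## 3 SQP Method

From now on, $K$ is the constant of Theorem 2.3. We use the Lagrange–Newton–SQP method in the variables $x=(v,w,\lambda)$, where $v=u-u_a$, and keep the inequality constraint in the subproblems.

**Algorithm 1** (SQP method with a homotopy in the data)

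a) Choose an integer $N\ge1$. Set $x^0=(G_{w_{\rm ref}}\ell,\,w_{\rm ref},\,0)$ and $n=0$.

b) With $t=\min\{(n+1)/N,1\}$, let $(v^{n+1},w^{n+1})$ solve

$$\begin{cases}\min\ \frac12\|av+bw-y_t\|^2+\frac12\|w-w_{\rm ref}\|_W^2+\int_\Omega\lambda^n(v-v^n)(w-w^n)\\ \text{subject to }\ A_{w^n}v+v^n(w-w^n)=\ell,\quad (v,w)\in V\times W_{\rm ad}.\end{cases}\tag{QP$^n$}$$

c) Let $\lambda^{n+1}$ be the multiplier of the equality constraint, that is, the solution of

$$A_{w^n}\lambda^{n+1}+\lambda^n(w^{n+1}-w^n)+a(av^{n+1}+bw^{n+1}-y_t)=0.$$

Increase $n$ by one and return to b).

*Remark 1* No step is damped. For $N=1$ there is no homotopy, and the method is Algorithm 2 of [8] with the bound on $w$ restored. Taking one Newton step per homotopy parameter is a classical continuation scheme, cf. [7]. A homotopy in $\alpha$ is proposed in [8] without a convergence proof.

Under (H), Theorem 2.3 shows that (4) has a unique solution $\hat w_t$ for each $t$. We define $\hat x_t=(\hat v_t,\hat w_t,\hat\lambda_t)$ by

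$$\hat v_t=G_{\hat w_t}\ell,\qquad\hat\rho_t=\Phi(\hat w_t)-y_t,\qquad\hat\lambda_t=-G_{\hat w_t}(a\hat\rho_t).$$

Then $\hat x_0=x^0$ and $\|\hat\lambda_t\|_V\le Cr$. To track the dependence on $\alpha$, we put

$$\eta=\min\{1,\sqrt\alpha\},\qquad M=1+r/\eta,\qquad|x|=\eta\|v\|_V+\|w\|_W+\|\lambda\|_V .$$

The next lemma is the usual local estimate, with constants that are uniform along the homotopy.

**LEMMA 3.1** *There is a constant $K_1\ge1$ such that the following holds under (H), with $\omega=K_1M^2/\eta^2$. If $w^n\in W_{\rm ad}$ and $\omega|x^n-\hat x_t|\le1$, then (QP$^n$) with data $y_t$ has a unique solution, and*

$$|x^{n+1}-\hat x_t|\le\omega|x^n-\hat x_t|^2 .$$

*Proof* Write $x^n=(v,w,\lambda)$ and drop the index $t$. Put $(\epsilon_v,\epsilon_w,\epsilon_\lambda)=x^n-\hat x$ and $\epsilon=|x^n-\hat x|\le\eta^2$. Then

$$\|\epsilon_v\|_V,\ \|\epsilon_w\|\le\epsilon/\eta,\qquad\|\epsilon_\lambda\|_V\le\epsilon,\qquad\|\lambda\|_V\le C\eta M.$$

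(i) *The Hessian.* Let $(\xi,\delta_0)$ be either $(0,0)$ or $(\epsilon_v\epsilon_w,\epsilon^2/\eta^2)$, so that $\|\xi\|_{V'}\le C\delta_0$. Let $(\phi,k)\in V\times W$ satisfy $A_w\phi+vk=\xi$, and set

$$\hat\phi=-G_{\hat w}(\hat vk),\qquad Y^2=\|a\hat\phi+bk\|^2+\|k\|_W^2,\qquad\delta=\delta_0+\epsilon Y/\eta^2.$$

We have $\|k\|+\|\hat\phi\|_V\le CY/\eta$. The identity $A_w(\phi-\hat\phi)=\xi-\epsilon_vk-\epsilon_w\hat\phi$ then gives $\|\phi-\hat\phi\|_V\le C\delta$. Inequality (13) states that $Y^2+2\int_\Omega\hat\lambda\hat\phi k\ge\mu Y^2$. Since $\lambda\phi-\hat\lambda\hat\phi=\lambda(\phi-\hat\phi)+\epsilon_\lambda\hat\phi$, it follows that

$$H(\phi,k):=\|a\phi+bk\|^2+\|k\|_W^2+2\int_\Omega\lambda\phi k\ \ge\ \mu Y^2-CMY\delta. \tag{19}$$

(ii) *Solvability.* Take $(\xi,\delta_0)=(0,0)$. For sufficiently large $K_1$, (19) gives $H(\phi,k)\ge\frac\mu2\|k\|_W^2$. After elimination of the state, (QP$^n$) is thus a uniformly convex quadratic problem on the closed convex set $W_{\rm ad}$. It has a unique solution.

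(iii) *The error.* Let $(\phi,k,\psi)=x^{n+1}-\hat x$. Subtracting the state and adjoint equations gives

$$A_w\phi+vk=\epsilon_v\epsilon_w,\qquad A_w\psi+\lambda k+a(a\phi+bk)=\epsilon_\lambda\epsilon_w. \tag{20}$$

Hence (i) applies with $\delta=\epsilon(\epsilon+Y)/\eta^2$, and

$$\|\phi\|_V\le C(Y/\eta+\delta),\qquad\|\psi\|_V\le C(MY+\delta).$$

Test the variational inequality for $w^{n+1}$ with $\hat w$, and that for $\hat w$ with $w^{n+1}$. Their sum is

$$\big(b(a\phi+bk)+\psi v+\lambda\phi-\epsilon_\lambda\epsilon_v,\ k\big)+\|k\|_W^2\le0 .$$

We eliminate $(\psi v,k)$ by testing the two equations in (20) with $\psi$ and $\phi$, respectively. This yields

$$H(\phi,k)\le\int_\Omega(\epsilon_\lambda\epsilon_vk+\epsilon_\lambda\epsilon_w\phi-\epsilon_v\epsilon_w\psi)\le C(MY\delta+\delta^2).$$

Together with (19), this implies $Y\le CM\delta$. Thus $\delta\le\epsilon^2/\eta^2+CM\epsilon\delta/\eta^2$, and so $\delta\le2\epsilon^2/\eta^2$ if $K_1$ is large. Finally,

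$$|x^{n+1}-\hat x|\le C(MY+\delta)\le CM^2\epsilon^2/\eta^2 .$$

Taking $K_1\ge C$ completes the proof. $\square$

We can now state the main result.

**THEOREM 3.2** *There is a constant $K_2$, independent of $m,w_{\rm ref},\alpha,\beta$, with the following property. Let $w_{\rm ref}\in W_{\rm ad}$, and let (H) hold for some $R\in[r,\infty]$.*

*a) Problem (P) has exactly one global solution $w^*$. It satisfies (12) and (13) with $t=1$, and it is the only stationary point with $2J_1(w)\le R^2$. For $R=\infty$ it is the only stationary point in $W_{\rm ad}$.*

*b) Let*

$$N\ge K_2\Big(1+\frac r\eta\Big)^3\frac r{\eta^2}. \tag{21}$$

*Then every subproblem of Algorithm 1 is uniquely solvable, and all $w^n$ are admissible. With $x^*=\hat x_1$ and $\omega$ from Lemma 3.1, we have for all $n\ge N$*

$$|x^{n}-x^*|\le\omega|x^{n-1}-x^*|^2,\qquad|x^n-x^*|\le\omega^{-1}\,4^{-2^{\,n-N}}.$$

*Proof* (i) *Uniqueness.* By §2.1, a solution exists, is stationary and satisfies $2J_1\le r^2\le R^2$. By (12), every stationary point with $2J_1\le R^2$ is a strict global minimizer. This proves a).

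(ii) *The homotopy path is Lipschitz continuous.* Add (12) for $J_s$ at $\hat w_s$ and for $J_t$ at $\hat w_t$, each evaluated at the other point. This gives

$$\mu\big(\|\Phi(\hat w_t)-\Phi(\hat w_s)\|^2+\|\hat w_t-\hat w_s\|_W^2\big)\le\big(\Phi(\hat w_t)-\Phi(\hat w_s),\,y_t-y_s\big).$$

Since $\|y_t-y_s\|=r|t-s|$, both $\|\hat w_t-\hat w_s\|_W$ and $\|\hat\rho_t-\hat\rho_s\|$ are at most $Cr|t-s|$. Moreover,

$$A_{\hat w_s}(\hat v_s-\hat v_t)=(\hat w_t-\hat w_s)\hat v_t,\qquad A_{\hat w_s}(\hat\lambda_s-\hat\lambda_t)=(\hat w_t-\hat w_s)\hat\lambda_t+a(\hat\rho_t-\hat\rho_s).$$

By (2) we conclude that $|\hat x_t-\hat x_s|\le CMr|t-s|$.

(iii) *The iterates follow the path.* Put $t_n=\min\{n/N,1\}$. For $K_2=4CK_1$, condition (21) gives $\omega|\hat x_{t_{n+1}}-\hat x_{t_n}|\le1/4$. We claim that $\omega|x^n-\hat x_{t_n}|\le1/4$ for all $n$. This holds for $n=0$. If it holds for $n$, then $\omega|x^n-\hat x_{t_{n+1}}|\le1/2$. By Lemma 3.1, the next step is well defined and the claim holds for $n+1$.

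(iv) *Quadratic convergence.* For $n\ge N$ we have $\hat x_{t_n}=x^*$. Both estimates in b) now follow from Lemma 3.1 and $\omega|x^N-x^*|\le1/4$. $\square$

**COROLLARY 3.3** *Let $w_{\rm ref}\in W_{\rm ad}$. The conclusions of Theorem 3.2 hold in each of the following situations.*

*a) (S) holds and $\beta=0$. Here $\alpha>0$ and $m\in L^2(\Omega)$ are arbitrary, and $R=\infty$.*

*b) (S) holds, $n_\Omega=1$, $\beta>0$ and $K\beta(1+\|\nabla w_{\rm ref}\|)\le\alpha+b_0^2$. Here $m$ is arbitrary, and $R=\infty$.*

*c) (S) holds, $\bar c\beta>0$ and $r\le R:=(\alpha+b_0^2)/(K\bar c\sqrt\beta)$.*

*d) $a\le cb$, $\theta<1$, $\beta=0$ and $KD\le\alpha$. Here $m$ is any data set with $y\ge0$, and $R=\infty$.*

*e) $r\le R:=\alpha/C_0$, where $C_0$ is a constant independent of $m,w_{\rm ref},\alpha,\beta$. No part of (S) is required. If moreover $r\le\min\{1,\alpha\}/C_0$, then $N=1$ is allowed.*

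*Proof* Under (S) we have $D=0$, so (H) reduces to $KR_2\le\alpha+b_0^2$. This gives a)–c). In d) we have $R_1=1$ and $R_2=0$.

For e), choose $c=0$, so that $\theta=R_2=0$, and put $C_0=\max\{1,KD,8K_2\}$. Then $KDR_1\le\alpha$. If $r\le\eta^2/C_0$, then $M\le2$ and the right-hand side of (21) is at most one. $\square$

*Remark 2* Part e) is the counterpart of [8, Theorem 3.1] for the constrained problem. It adds admissibility, global optimality and an explicit order in $\alpha$ that is uniform in $\beta$. Part d) allows a limited amount of boundary cooling, $g<u_a$, together with arbitrarily large nonnegative signals $y$.

## 4 Examples

The first example concerns the bound on the heating number and the order $\alpha$ in Corollary 3.3 e).

**Example 4.1** Let $n_\Omega=1$, $\kappa=a=b=c=1$ and $w_{\rm ref}=\underline w>0$. Let $\sigma>0$ be the smallest eigenvalue of the Robin Laplacian, with eigenfunction $\psi\ge0$, $\|\psi\|=1$. Choose

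$$g=u_a+\underline w+\sigma,\qquad f=\underline w(\underline w+\sigma),\qquad y=\Phi(w_{\rm ref})+r\psi .$$

Then $D=0$, $\theta_1=1+\sigma/\underline w$ and $G_{w_{\rm ref}}\ell=\underline w+\sigma$. The operator $\Phi'(w_{\rm ref})=\mathrm{Id}-(\underline w+\sigma)G_{\underline w}$ is self-adjoint on $L^2(\Omega)$ and annihilates $\psi$. Hence $J_1'(w_{\rm ref})=0$.

For the feasible direction $h=\psi$, the tangent case gives $s_1=\psi$ and $e_1=G_{\underline w}(\psi^2)$. Therefore

$$J_1''(w_{\rm ref})[\psi,\psi]\le\alpha+\sigma\beta-\frac{2r}{\underline w+\sigma}\int_\Omega\psi^3 .$$

Once $r$ exceeds a fixed multiple of $\alpha+\beta$, the point $w_{\rm ref}$ is stationary, satisfies $2J_1=r^2$, and is not a local minimizer.

By varying $\underline w$, the number $\theta_1$ takes every value above one. So the condition $\theta<1$ in Corollary 3.3 a) cannot be replaced by $\theta<1+\varepsilon$ for any $\varepsilon>0$. For fixed $\underline w$, the example also shows that the order $\alpha$ in Corollary 3.3 e) is optimal in the range $\beta\le\alpha$.

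The second example shows that Corollary 3.3 b) does not extend to two tissues, however small $\beta>0$ and $c>0$ are.

**Example 4.2** Let $\Omega=(-1,1)$, $\Omega_1=(-1,0)$ and $\Omega_2=(0,1)$. Take

$$\kappa=\gamma=b=f=g-u_a=\underline w=w_{\rm ref}=1,\qquad a=c\in(0,1).$$

Then (S) holds with $\theta\le c$. Fix any $\alpha,\beta>0$. Let $\varphi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $L\ge1$, define $w=1$ on $\Omega_1$ and $w(\xi)=1+L\varphi(L\xi)$ on $\Omega_2$.

The derivative $w'$ vanishes at the endpoints of both tissues, so $k\mapsto\langle w-1,k\rangle_W$ is bounded on $L^2(\Omega)$. By Lemma 2.2, $\Phi'(w)$ differs from the identity on $L^2(\Omega)$ by an operator of norm at most $\theta<1$. We can therefore choose $y\in L^2(\Omega)$ such that $J_1'(w)=0$.

Consider the tangent case with the feasible direction $h=1_{\Omega_1}$. Identity (14) holds with $E=0$ and gives

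$$J_1''(w)[h,h]=\|\Phi'(w)h\|^2+\alpha-2\langle w-1,c\chi\rangle_W\le4+\alpha-2\beta c\int_0^1w'\chi' .$$

On $\Omega_2$ we have $\chi''=(w-cv_1)\chi\ge0$ and $\chi'(1)=-\chi(1)$. Thus $\chi'\le-\chi(1)$ there. Since $w'\le0$, it follows that $\int_0^1w'\chi'\ge L\chi(1)$.

It remains to bound $\chi(1)$ from below. Let $p_1,p_2$ solve $p''=wp$ with $p_1(-1)=p_1'(-1)=1$ and $p_2(1)=-p_2'(1)=1$. Then $p_1,p_2\ge1$, and $G_w$ has the symmetric kernel

$$\frac{p_1(\xi)\,p_2(\xi')}{p_1(1)+p_1'(1)},\qquad\xi\le\xi'.$$

Since $\|w\|_{L^1}\le3$, Gronwall's inequality bounds the denominator independently of $L$. So the kernel is at least some $g_0>0$ that does not depend on $L$. Successively we obtain $v_1\ge2g_0$, $s_1\ge2g_0^2$ and $\chi\ge e_1\ge2g_0^3$.

Hence $J_1''(w)[h,h]<0$ for large $L$, and $w$ is a stationary point that is not a local minimizer.

## 5 Conclusion

The direct contribution of the perfusion to the MR signal can make the identification problem globally well behaved. Under (S), every data set has exactly one stationary point for $L^2$ regularization, and also for a sufficiently small gradient penalty in a single tissue. The SQP method with a homotopy in the data finds this point through admissible iterates. With tissue interfaces and $\beta>0$, some restriction on the data is needed in general to exclude other stationary points. The mismatch that we admit grows like $\beta^{-1/2}$ as $\beta\to0$, and it does not degenerate as $\alpha\to0$ when $b_0>0$.

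We have not determined the optimal power of $\beta$, and we do not claim that the step count (21) is optimal. Whether (H) holds in a particular clinical setting depends on the sensitivities, the applied power and the boundary cooling, and has not been examined here.
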